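# The Statistical Price of Convexity in Data-Driven Prescriptive Analytics with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization with $p$ covariates and $q$ uncertain parameters whose joint density has Hölder smoothness $\beta>2$. The Nadaraya-Watson approximation and its distributionally robust counterpart keep convex problems convex, but their error is of order $n^{-2/(p+4)}$. Signed weights attain $n^{-\beta/(2\beta+p)}$ and destroy convexity. We ask how accurate a convexity-preserving approximation can be, allowing arbitrary nonlinear objectives such as those generated by ambiguity sets and risk measures. We determine the minimax rate up to constants for bounded losses, and up to logarithmic factors for Hölder and Lipschitz losses. For bounded losses, convexity is free exactly when $q\le 2\beta$. Beyond this threshold, the optimal exponent is $(2q+(p+2)\beta)/((p+4)q+p(p+6)+4\beta)$. The lower bound holds for every objective that never prefers a decision whose loss is larger in every scenario. It is attained by correcting each Nadaraya-Watson weight with the observations whose uncertain parameters lie nearby.

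Keywords: stochastic optimization; side information; Nadaraya-Watson estimator; distributionally robust optimization; monotonicity; minimax rates

## 1 Introduction

A decision maker observes covariates $\gamma\in\mathbb R^p$, selects $x\in\mathcal X$, and incurs a loss that depends on a random vector $\tilde\xi\in\mathbb R^q$. She would like to solve
$$\min_{x\in\mathcal X}\ \big\{\mathbb E_\gamma[\ell(x,\tilde\xi)]:=\mathbb E[\ell(x,\tilde\xi)\mid\tilde\gamma=\gamma]\big\},\tag{SO}$$
but she only has a sample $\{(\gamma^i,\xi^i)\}_{i=1}^n$. The Nadaraya-Watson (NW) approximation minimizes $\sum_i\bar w_i\ell(x,\xi^i)$, with kernel weights $\bar w_i\propto\mathcal K((\gamma-\gamma^i)/h)$.

Srivastava, Wang, Hanasusanto and Ho (2021) add a multiple of the weighted standard deviation to this objective. Their regularized problem (RNW) is not convex. They repair it by passing to the worst case over a $\chi^2$ ball around $\bar w$, and they show that this distributionally robust optimization (DRO) problem is nearly equivalent. In that instance, convexity costs almost nothing.

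All three approximations inherit the NW error $n^{-2/(p+4)}$. If the density is more than twice differentiable, higher-order kernels are more accurate, and convexity is lost a second time. *Can a better ambiguity set, a better risk measure, or any other objective restore it for free again? If not, what is the price?* The following example suggests that the answer involves $q$, which appears in neither rate.

**Example 1 (A Newsvendor with Four Observations).** Let $\gamma=0$, and suppose that demands were recorded at the covariate values $-2,-1,1,2$. The weights $-\frac16,\frac23,\frac23,-\frac16$ remove the bias of any cubic trend. With the loss $|x-\xi|$ and four distinct demands, the weighted objective has two concave kinks. Suppose instead that each outer demand is close to a different inner demand. Each negative weight can then be moved to its neighbor, at a small cost in bias. This leaves two weights of $\frac12$ and a convex problem. Such neighbors become rare as the dimension of $\xi$ grows.

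### 1.1 Literature Review

Weighted approximations of (SO) were developed by Hannah et al. (2010) and Bertsimas and Kallus (2020). Wang et al. (2024) prove finite-sample bounds for NW. The passage from variance regularization to a convex DRO problem is due to Duchi and Namkoong (2019) in the setting without covariates. Bertsimas and Koduri (2022) use kernel ridge weights and clip the negative ones to retain convexity.

The closest work is that of Hong, Huang and Li (2026), who formulate a dilemma between convexity and efficiency. For weighted averages whose weights are nonnegative and depend only on the covariates, they prove a lower bound of $n^{-4/(p+4)}$ on the suboptimality averaged over covariates, however smooth the problem is. This parallels the classical fact that nonnegative kernels have order at most two. Their theorem does not cover nonlinear objectives such as DRO, or weights that depend on the $\xi^i$.

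They also study sampling from an estimate of the conditional distribution, which preserves convexity. Their guarantee is proportional to the error in that distribution, and minimax exponents for such errors tend to zero as $q$ grows (Li et al., 2022; Tang and Yang, 2025). We instead require accuracy for each loss separately, in the spirit of the plug-in property of Bickel and Ritov (2003). Without a convexity requirement, the optimal rate is then that of Stone (1980).

Our construction borrows multiplicative bias correction from Jones et al. (1995) and calibration of weights from Deville and Särndal (1992). Combining a pilot estimate with pairs of unusually close observations is an idea from Robins et al. (2008).

### 1.2 Our Contributions

Let $\alpha\in[0,1]$ be the Hölder exponent of the loss in $\xi$, where $\alpha=0$ means that the loss is only bounded. Define
$$r_*=\frac{\beta}{2\beta+p},\qquad r_\alpha=\frac{(q+2\alpha)\big(2q+(p+2)(\alpha+\beta)\big)}{p(q+2\alpha)(p+q+2)+4q(p+q+\alpha+\beta)},\qquad r=\min\{r_*,r_\alpha\}.\tag{1}$$
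Our results are as follows.

1. No convexity-preserving scheme has a worst-case error or suboptimality of smaller order than $n^{-r}$. The proof uses only monotonicity in the loss, so it covers all ambiguity sets and risk measures at once. RNW obeys the same suboptimality bound, although it gives up convexity.
2. Explicit probability weights on the observed scenarios attain $n^{-r}$, up to a logarithmic factor when $\alpha>0$ and $q>2\beta$. They do not depend on the loss. Since $r>2/(p+4)$, they improve on NW in every dimension.
3. Any such improvement must use the positions of the scenarios. A convexity-preserving scheme that sees only the covariates and the realized losses cannot beat the NW rate.

Section 2 states the main theorem. Section 3 gives the lower bounds, and Section 4 constructs the weights. The longer proofs are in the appendices.

**Notation and terminology.** The constants $c,C>0$ depend only on $p,q,\alpha,\beta$ and the bound $B$ below, and $n$ is large in terms of these. We write $Q_s=[-s/2,s/2]^p$ and $\mu\phi=\int\phi\,d\mu$. For dyadic $s\in\{1,\frac12,\frac14,\dots\}$, $\mathcal D_s$ is the partition of $[0,1]^q$ into cubes of side $s$. Polynomials have degree at most $m=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the largest of the sup norms of the partial derivatives of order at most $m$ and the $(\beta-m)$-Hölder constants of those of order $m$.

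## 2 Background

### 2.1 Approximation Schemes

Let $\Xi=[0,1]^q$. A *scheme* assigns to each data set and each Borel function $L:\Xi\to[0,1]$ a number $\hat\rho(L)$. We assume joint measurability in the data and in any finite-dimensional parameter of $L$. The scheme approximates (SO) by $\min_x\hat\rho(\ell(x,\cdot))$.

A scheme *preserves convexity* if, for every data set, this objective is convex whenever $\ell$ is convex in $x$. It is *monotone* if $L\le L'$ implies $\hat\rho(L)\le\hat\rho(L')$.

**Lemma 1.** *Every scheme that preserves convexity is monotone.*

*Proof.* If $L\le L'$, then $\ell(x,\cdot)=L+|x|(L'-L)$ is convex in $x\in[-1,1]$. The objective equals $\hat\rho(L)$ at $0$ and $\hat\rho(L')$ at both endpoints. ∎

Expectations under a data-driven distribution preserve convexity. So do worst-case expectations over a data-driven ambiguity set, and all convex risk measures. Minima and medians of such schemes are still monotone.

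### 2.2 The Minimax Rate

We fix $\beta>2$, $\alpha\in[0,1]$ and $B\ge2$, and we impose two conditions.

**(A1)** Each $\ell(x,\cdot)$ belongs to the class $\mathcal L_\alpha$ of Borel functions $L:\Xi\to[0,1]$ with $|L(\xi)-L(\xi')|\le\|\xi-\xi'\|_\infty^\alpha$ for $\xi\ne\xi'$.

**(A2)** The observations are independent, with a common density in the class $\mathcal F$ of densities $f$ on $Q_1\times\Xi$ such that $f\ge1/B$ and $\|f\|_\beta\le B$. The side information is $\gamma=0$.

The error of a scheme is
$$\mathcal E_n(\hat\rho)=\sup_{f\in\mathcal F}\ \sup_{L\in\mathcal L_\alpha}\ \mathbb E\big|\hat\rho(L)-\mathbb E_\gamma L\big|.$$

**Theorem 1 (The Price of Convexity).** *With $r$ as in (1),*
$$c\,n^{-r}\ \le\inf_{\hat\rho\text{ monotone}}\mathcal E_n(\hat\rho)\ \le\inf_{\hat\rho\text{ preserves convexity}}\mathcal E_n(\hat\rho)\ \le\ C\,n^{-r}(\log n)^{C}.$$
*The logarithmic factor can be dropped if $\alpha=0$ or $q\le2\beta$.*

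The theorem follows from Lemma 1 and Theorems 2 and 3. For bounded losses, the exponent can be written as
$$r_0=\frac{(p+6)\,\beta+2\,(q-2\beta)}{(p+6)(2\beta+p)+(p+4)(q-2\beta)}.$$
It equals $r_*$ at $q=2\beta$ and decreases to the NW exponent as $q\to\infty$. Table 1 gives some values.

| Class of schemes | $q\le8$ | $q=24$ | $q\to\infty$ |
|---|---|---|---|
| Unrestricted | 0.364 | 0.364 | 0.364 |
| Convexity-preserving, Lipschitz losses | 0.364 | 0.356 | 0.286 |
| Convexity-preserving, bounded losses | 0.364 | 0.322 | 0.286 |
| NW and DRO with kernel weights | 0.286 | 0.286 | 0.286 |

*Table 1: Optimal exponents for $p=3$ and $\beta=4$.*

### 2.3 Signed Weights and Two Standard Tools

The first tool is Bernstein's inequality. For i.i.d. variables with $|X_i|\le M$ and $\mathbb EX_i^2\le v$, with probability at least $1-2e^{-y}$,
$$\Big|\frac1n\sum_iX_i-\mathbb EX_1\Big|\le\sqrt{2vy/n}+My/n.\tag{2}$$

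The second follows from scaling and equivalence of norms. A polynomial $\pi$ on a cube of side $s$ in $\mathbb R^k$ satisfies
$$\|\partial^j\pi\|_\infty\le Cs^{-|j|-k/2}\|\pi\|_2.\tag{3}$$
Hence the orthogonal projection onto polynomials on the cube has a kernel bounded by $Cs^{-k}$. It is bounded in sup norm, and its sup-norm error is at most $C$ times that of the best polynomial.

Let $\nu(d\xi)=f(0,\xi)\,d\xi$, so that $\mathbb E_\gamma L=\nu L/\nu1$. Put $a_*=1/(2\beta+p)$ and $h_*=n^{-a_*}$. Let $K^*$ be the polynomial on $Q_{h_*}$, extended by zero, with $\int K^*\pi=\pi(0)$ for all polynomials $\pi$. By (3), $|K^*|\le Ch_*^{-p}$. The mean of the signed measure
$$\hat S=\frac1n\sum_iK^*(\gamma^i)\,\delta_{\xi^i}$$
has density $f(0,\cdot)+O(h_*^\beta)$. Thus, for $|\phi|\le1$ and $1\le y\le nh_*^p$, with probability at least $1-2e^{-y}$,
$$|(\hat S-\nu)\phi|\le Cn^{-r_*}\sqrt y.\tag{4}$$
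This is the unrestricted rate, and it does not depend on $q$.

## 3 Lower Bounds via Stochastic Dominance

### 3.1 Value-Based Schemes

We call a scheme *value-based* if $\hat\rho(L)=\Psi(\gamma^1,\dots,\gamma^n;L(\xi^1),\dots,L(\xi^n))$ for some function $\Psi$. The NW, RNW and DRO objectives have this form. The next result extends the classical saturation of nonnegative kernels to nonlinear schemes.

**Proposition 1.** *Every monotone value-based scheme satisfies $\mathcal E_n(\hat\rho)\ge cn^{-2/(p+4)}$.*

*Proof.* Monotonicity at data sets with distinct $\xi^i$ shows that $\Psi$ is nondecreasing in its last $n$ arguments. Take $L(\xi)=\xi_1$, $h=n^{-1/(p+4)}$, and
$$f_0=1,\qquad f_1=1+c(h^2-4\|t\|_2^2)(2\xi_1-1),\qquad f_2=1+c(h^2-4\|t\|_2^2)_+(2\xi_1-1).$$
For small $c$, both $f_0$ and $f_1$ lie in $\mathcal F$. Their values of $\mathbb E_\gamma L$ are $\frac12$ and $\frac12+ch^2/6$. Let $\tau$ be the midpoint.

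The covariates are uniform under all three densities. Given the covariate, $\xi_1$ is stochastically larger under $f_2$ than under $f_1$. Moreover, $n\int(f_2-1)^2\le c^2$, so by Pinsker's inequality the samples from $f_2$ and $f_0$ are within total variation distance $c$. Therefore
$$\mathbb P_1(\hat\rho(L)>\tau)\le\mathbb P_2(\hat\rho(L)>\tau)\le\mathbb P_0(\hat\rho(L)>\tau)+c.$$
Under $f_0$ or $f_1$, the error is at least $ch^2/12$ with probability at least $(1-c)/2$. ∎

### 3.2 General Monotone Schemes

A general scheme sees the scenarios, so we can no longer move them. We keep the data fixed and move the loss instead.

**Theorem 2 (Lower Bound).** *There is a threshold $\tau=\tau_n\in[0,1]$ with the following property. For every monotone scheme $\hat T$ with values in $\{0,1\}$, there are $f\in\mathcal F$ and $L\in\mathcal L_\alpha$ such that*
$$|\mathbb E_\gamma L-\tau|\ge cn^{-r}\qquad\text{and}\qquad\mathbb P\big(\hat T(L)\ne\mathbf 1\{\mathbb E_\gamma L>\tau\}\big)\ge2/5.$$

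Taking $\hat T(L)=\mathbf 1\{\hat\rho(L)>\tau\}$ gives the lower bound in Theorem 1.

The proof is in Appendix B. We draw the density and the loss from one random pattern on small cubes in $\Xi$. The two are positively correlated for covariates near zero, and negatively correlated farther away. Given the data, the loss is then almost dominated by an independent copy, except on the cubes that contain an observation with a covariate near zero. A second, coarser random pattern hides the excess on those cubes. A monotone scheme therefore cannot reliably rate the loss above the independent copy, although its conditional expectation is larger.

**Corollary 1 (Suboptimality).** *Suppose that $\hat\rho$ is monotone, or that $\hat\rho(L)=\hat{\mathbb P}L+\hat\Omega(L)$, where $\hat{\mathbb P}$ is a probability distribution computed from the data and the penalty $\hat\Omega\ge0$ vanishes on constants. Then there is a problem with two decisions, satisfying (A1) and (A2), on which the minimizer of the scheme has suboptimality at least $cn^{-r}$ with probability at least $2/5$. Ties are resolved in favor of the first decision.*

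*Proof.* In the monotone case, let the two losses be $L$ and the constant $\tau$. Apply Theorem 2 to $\hat T(L)=\mathbf 1\{\hat\rho(L)>\hat\rho(\tau)\}$.

In the other case, apply it to $\mathbf 1\{\hat{\mathbb P}L>\tau\}$. After replacing $L$ by $1-L$ if necessary, we have $\hat{\mathbb P}L\ge\mathbb E_\gamma L+cn^{-r}$ with probability at least $2/5$. On this event, the scheme prefers the constant loss $\mathbb E_\gamma L+cn^{-r}/2$ to $L$. ∎

The second case covers RNW with any nonnegative regularization parameter, and with any probability weights that do not depend on the loss.

## 4 A Convexity-Preserving Reweighting Scheme

We split the data into seven equal parts. This affects only constants, so we let $n$ denote the size of each part.

### 4.1 Corrected Nadaraya-Watson Weights

Fix a dyadic $G\asymp(\log n/n)^{1/(2\beta+p+q)}$. The tuning parameters are a bandwidth $h$ and two dyadic numbers $H\le b$. Let $b_j=2^{-j}b$ for $j=0,\dots,J$, where $b_J=H$. Define the geometric sequence $H_0\le\dots\le H_J=H$ by $H_j^{p+2}b_j^q=H^{p+q+2}$. We put $N=nh^p$ and require
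$$h\le H_0,\qquad G^2\le H\le G.\tag{5}$$
For bounded losses we take $b=H$, so that $J=0$. Each of the following steps uses its own part of the data.

**Step 1: a pilot density.** On each cube $Q_G\times R$ with $R\in\mathcal D_G$, set $\bar f=\sum_\pi\big(\frac1n\sum_i\pi(\gamma^i,\xi^i)\big)\pi$. Here $\pi$ runs over an orthonormal basis of polynomials on the cube, extended by zero. If $\bar f$ leaves $[1/(2B),2B]$ anywhere on $Q_G\times\Xi$, replace it by $1$.

**Step 2: the local smoothing bias.** For $h\le s\le G$, let $D_s$ be the polynomial on $Q_s$, extended by zero, such that
$$\int D_s\pi=\pi(0)-h^{-p}\int_{Q_h}\pi\qquad\text{for all polynomials }\pi.$$
Let $\Pi_s$ be the orthogonal projection onto piecewise polynomials on $\mathcal D_s$. Put $\Delta_0=\Pi_{b_0}$ and $\Delta_j=\Pi_{b_j}-\Pi_{b_{j-1}}$, and use the same symbols for their kernels. Define
$$\hat\kappa(\xi)=\frac1n\sum_i\sum_{j=0}^J\frac{D_{H_j}(\gamma^i)\,\Delta_j(\xi,\xi^i)}{\bar f(\gamma^i,\xi^i)}.$$

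**Step 3: reweighting.** Define the nonnegative measure
$$\hat\nu=\frac1N\sum_{i:\,\gamma^i\in Q_h}\frac{\bar f(0,\xi^i)}{\bar f(\gamma^i,\xi^i)}\,\big(1+\hat\kappa(\xi^i)\big)_+\,\delta_{\xi^i}.\tag{6}$$

As in Example 1, an observation used in Step 2 acts only by changing the weights of scenarios near its own. When $q>2\beta$, most scenarios have no such neighbor at the finest scale $H$. The correction is then accurate only after averaging over $\xi$, which is all that (SO) needs.

Let $\mathcal A_0$ be the event that $\|\hat\kappa\|_\infty\le1/10$ and that $|\bar f-f|\le C_0G^\beta$ on $Q_G\times\Xi$, for a large constant $C_0$.

**Proposition 2.** *Assume (5). Suppose that $|\phi|\le b^\alpha$, and that $|\phi(\xi)-\phi(\xi')|\le\|\xi-\xi'\|_\infty^\alpha$ within each cube of $\mathcal D_b$. For $1\le y\le N$, the probability that $\mathcal A_0$ occurs and the bound*
$$|(\hat\nu-\nu)\phi|\le C\Big(b^\alpha\sqrt{y/N}+h^2\sum_{j=0}^Jb_j^\alpha H_j^{\beta-2}\Big)\tag{7}$$
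*fails is at most $4e^{-y}$.*

The proof is in Appendix C. If $\alpha=0$ or $q\le2\beta$, we set $\hat M=\hat\nu$.

### 4.2 Extension to Hölder Losses

If $\alpha>0$ and $q>2\beta$, we also match the mass of each cube of $\mathcal D_b$ to its signed estimate. Take independent copies $\hat\nu^1,\hat\nu^2$ of (6), compute $\hat S$ from the seventh part of the data, and define
$$2\hat M=\hat\nu^1+\hat\nu^2+\sum_{R\in\mathcal D_b}\Big[(\hat S-\hat\nu^1)(R)\,\hat\nu^2(\cdot\mid R)+(\hat S-\hat\nu^2)(R)\,\hat\nu^1(\cdot\mid R)\Big].\tag{8}$$
Here $\hat\nu^k(\cdot\mid R)$ is the normalized restriction of $\hat\nu^k$ to $R$. Each copy carries the correction of the other, which avoids the bias of a ratio estimator.

### 4.3 Generalization and Suboptimality Bounds

If $\hat M$ is well defined, nonnegative and nonzero, normalize it to a distribution $\sum_iw_i\delta_{\xi^i}$. Otherwise use uniform weights. The scheme $L\mapsto\sum_iw_iL(\xi^i)$ preserves convexity for every data set.

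**Theorem 3 (Generalization Bound).** *The tuning parameters can be chosen so that the following holds for every $f\in\mathcal F$. There is an event $\mathcal A$ of probability at least $1-n^{-3/2}$ such that, for all $L\in\mathcal L_\alpha$ and $1\le y\le n^c$,*
$$\mathbb P\Big(\mathcal A\ \text{ and }\ \Big|\sum_iw_iL(\xi^i)-\mathbb E_\gamma L\Big|>C\,l_n\,n^{-r}\sqrt y\Big)\le Ce^{-y}.$$
*Here $l_n=1$ if $q<2\beta$, or if $q>2\beta$ and $\alpha=0$. Otherwise $l_n=(\log n)^C$. In particular, $\mathcal E_n\le Cl_nn^{-r}$. When $q=2\beta$, a variant of the weights satisfies $\mathcal E_n\le Cn^{-r}$.*

The proof is in Appendix D.

**Corollary 2 (Suboptimality Bound).** *Let $\delta\in(0,1)$, and let $\mathcal X$ be finite with $\log(2|\mathcal X|/\delta)\le n^c$. With probability at least $1-\delta-1/n$, every minimizer $\hat x$ of $\sum_iw_i\ell(x,\xi^i)$ satisfies*
$$\mathbb E_\gamma[\ell(\hat x,\tilde\xi)]\le\min_{x\in\mathcal X}\mathbb E_\gamma[\ell(x,\tilde\xi)]+Cl_nn^{-r}\sqrt{\log(2|\mathcal X|/\delta)}.$$
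*The same bound, increased by $\lambda$, holds for DRO over the $\chi^2$ ball of radius $\lambda^2$ around $w$.*

*Proof.* Apply Theorem 3 and a union bound over $\mathcal X$. By the Cauchy-Schwarz inequality, the DRO objective exceeds the weighted average by an amount in $[0,\lambda]$. ∎

Since $w$ lies in the simplex, the conic DRO reformulation of Srivastava et al. (2021) applies to the scenarios of positive weight without change.

## 5 Concluding Remarks

Preserving convexity makes the dimension of the uncertain parameters enter the optimal rate. The price comes from monotonicity alone. No nonlinear monotone objective has a better exponent than a suitably weighted average.

The results have three limitations. First, the lower bound concerns schemes that value a decision through its own loss function. It does not apply to algorithms that convexify the whole objective of one particular problem, and it is not a computational hardness result. Second, our weights use $\alpha$, $\beta$ and $B$, and their analysis needs a density bounded away from zero. Third, we have not removed the logarithmic gap for $\alpha>0$ and $q>2\beta$.

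# Appendices

## A The Exponents

Let $h=n^{-a}$, and let $H$ solve $nH^{p+q+2}=h^2$. Then $H=n^{-A(a)}$, $h^2H^{\alpha+\beta-2}=n^{-\mathsf B(a)}$ and $N^{-1/2-\alpha/q}=n^{-\mathsf V(a)}$, where
$$A(a)=\frac{1+2a}{p+q+2},\qquad\mathsf B(a)=2a+(\alpha+\beta-2)A(a),\qquad\mathsf V(a)=(1-pa)\Big(\frac12+\frac\alpha q\Big).$$
The function $\mathsf B$ increases and $\mathsf V$ decreases. Let $a_\alpha$ be their crossing point. Solving the linear equation shows that their common value is $r_\alpha$, so $r_\alpha=\max_a\min\{\mathsf B(a),\mathsf V(a)\}$. At $a=1/(p+4)$ we have $\mathsf B>2/(p+4)$ and $\mathsf V\ge2/(p+4)$. Hence $r_\alpha>2/(p+4)$.

**Lemma 2.** *Let $\bar a=1/(2\beta+p+q)$.*

*(i) If $q\le2\beta$, then $r=r_*$ and $\bar a<a_*<2\bar a$.*

*(ii) If $q>2\beta$, then $r_0<r_*$ and $a_0<1/p$. Both $a_\alpha$ and $a_*$ lie in $(1/(p+q),a_0]$. On this interval, $\bar a<A(a)<\min\{a,2\bar a\}$.*

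*Proof.* Note that $A(a)\ge a$ if and only if $a\le1/(p+q)$.

(i) Here $A(a_*)\ge a_*$, so both $\mathsf B(a_*)$ and $\mathsf V(a_*)$ are at least $r_*$. The bounds on $a_*$ are immediate.

(ii) At $a=1/(p+q)$, we have $\mathsf B=(\alpha+\beta)a<(\alpha+q/2)a=\mathsf V$. Also $\mathsf V(1/p)=0$. Thus $1/(p+q)<a_\alpha<1/p$.

For $a>1/(p+q)$, we have $(1-pa)/q<1/(p+q)<A(a)<a$. So $\mathsf B(a)-\mathsf V(a)$ increases with $\alpha$, which gives $a_\alpha\le a_0$. Since $a_*>1/(p+q)$, for $\alpha=0$ we have $\mathsf B(a_*)<r_*=\mathsf V(a_*)$. This gives $a_*<a_0$ and $r_0<r_*$.

Finally, $A(a_0)=(p+6)/d_0$ with $d_0=(p+4)q+p(p+6)+4\beta$. The inequality $A(a_0)<2\bar a$ follows from
$$2d_0-(p+6)(2\beta+p+q)=(p+2)(q-2\beta)+p(p+6)>0.\qquad∎$$

## B Proof of Theorem 2

Fix a smooth $\psi:\mathbb R^p\to[0,1]$, supported in $Q_1$, with $\psi(0)=1$.

If $r=r_*$, the classical two-point argument applies. Take $L=\xi_1$, $\tau=\frac12$ and $f_\pm=1\pm ch_*^\beta\psi(t/h_*)(2\xi_1-1)$. For small $c$, these densities lie in $\mathcal F$, and $\mathbb E_\gamma L=\frac12\pm cn^{-r_*}/6$. The Kullback-Leibler divergence between the samples is at most $Cc^2$. For small $c$, every test therefore errs with probability at least $2/5$ under one of the two.

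Assume from now on that $r=r_\alpha<r_*$. By Lemma 2, $q>2\beta$. We choose the constants $K,c_1,c_2,C_2,c_3,c_4$ below in this order, each in terms of the preceding ones.

**Step 1: the densities.** Let $a=a_\alpha$, $h=n^{-a}$ and $N=nh^p\to\infty$. Let $H$ be the largest dyadic number not exceeding $c_1n^{-A(a)}$, and let $\epsilon=c_2h^2H^{\beta-2}$. By Appendix A,
$$NH^q\asymp(h/H)^{p+2}\to0\ \text{ at a polynomial rate},\qquad\epsilon H^\alpha\asymp N^{-1/2-\alpha/q}\asymp n^{-r}.\tag{9}$$
In particular, $\epsilon\ge cN^{-1/2}$ and $H^{q/2}=o(\epsilon)$.

Define $g(t)=(1-4\|t\|_2^2/h^2)\,\psi(t/H)$. Then $g(0)=1$, $g\le\mathbf 1_{Q_h}$ and $|g|\le p(H/h)^2\mathbf 1_{Q_H}$. We choose $c_1$ so that
$$nH^q\|g\|_1\le p\,c_1^{p+q+2}\le1/100.\tag{10}$$

Fix a smooth $\chi$ with values in $[0,1]$, compact support in $(0,1)^q$, and $\int\chi^2\ge\frac12$. Let $\chi_k$ be its rescaled copy on the $k$th cube $R_k$ of $\mathcal D_H$. For $\theta_k\in[-1,1]$, put
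$$Z_\theta=\sum_k\theta_k\chi_k,\qquad F_\theta(t,\xi)=1+\epsilon g(t)Z_\theta(\xi),\qquad f_\theta=F_\theta\Big/\int F_\theta.$$
The function $F_\theta-1$ is a sum of disjointly supported bumps. Each is $c_2\theta_kH^\beta$ times a copy, at scale $H$, of $(h^2/H^2-4\|t\|_2^2)\psi(t)\chi(\xi)$. Hence $\|F_\theta-1\|_\beta\le Cc_2$, and $F_\theta\to1$ uniformly. For small $c_2$, every $f_\theta$ lies in $\mathcal F$.

Let the $\theta_k$ be independent and uniform on $[-1,1]$. Given $\theta$, let $\mathcal Z$ be a Poisson process with intensity $2nF_\theta$, listed in random order. With probability $1-o(1)$, uniformly in $\theta$, it has at least $n$ points. The first $n$ are then an i.i.d. sample from $f_\theta$, and we give them to $\hat T$. Otherwise we give it a fixed data set.

Let $N_k$ count the points of $\mathcal Z$ in $Q_h\times R_k$. Given $\theta$, these counts are independent Poisson variables with means at most $2.5NH^q$. Thus $\mathbb P(\max_kN_k>K)\le H^{-q}(2.5NH^q)^K$. By (9), there is a $K$ depending only on $p,q,\alpha,\beta$ such that the event
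$$\mathcal G=\Big\{\max_kN_k\le K,\ \ \sum_kN_k\le3N\Big\}$$
has probability $1-o(1)$.

**Step 2: domination of the posterior.** Given $\mathcal Z=\{(t_i,\xi^i)\}$, the $\theta_k$ are independent. The log-density of $\theta_k$ at $s\in[-1,1]$ is, up to a constant,
$$-2n\epsilon s\int g\int\chi_k+\sum_i\log\big(1+\epsilon s\,g(t_i)\chi_k(\xi^i)\big).$$
By (10) and $g\le\mathbf 1_{Q_h}$, its derivative is at most $\mu_k:=\epsilon/50+2\epsilon N_k$. The posterior of $\theta_k$ is therefore stochastically dominated by the law on $[-1,1]$ with density proportional to $e^{\mu_ks}$.

Let $\Phi_k$ be the posterior distribution function, and put $\theta'_k=2\Phi_k(\theta_k)-1$. The $\theta'_k$ are independent, uniform on $[-1,1]$, and independent of $\mathcal Z$. Comparing quantiles and applying Hoeffding's lemma, we obtain
$$\theta_k\le\frac1{\mu_k}\log\Big(\frac{1-\theta'_k}2e^{-\mu_k}+\frac{1+\theta'_k}2e^{\mu_k}\Big)\le\theta'_k+\frac{\mu_k}2.$$
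On $\mathcal G$, this gives
$$Z_\theta\le Z_{\theta'}+\frac\epsilon{100}+\epsilon K\sum_{k:\,N_k\ge1}\mathbf 1_{R_k}.\tag{11}$$

**Step 3: the losses.** Let $b$ be the largest dyadic number not exceeding $c_3N^{-1/q}$. By (9), $b\ge H$. For $v\in b\mathbb Z^q\cap\Xi$, let $\Lambda_v(\xi)=\prod_j(1-|\xi_j-v_j|/b)_+$. These functions sum to one on $\Xi$, and $\int\Lambda_v\le b^q$. Put
$$Y_\sigma=\sum_v\sigma_v\Lambda_v,\qquad\omega=C_2\epsilon\sqrt N,\qquad\eta=c_4H^\alpha,\qquad L_{\theta,\sigma}=\tfrac12+\eta\,(Z_\theta+\omega Y_\sigma).$$
For $|\sigma_v|\le2$, the functions $Z_\theta$ and $Y_\sigma$ are bounded by $2$ and have $\alpha$-Hölder constants at most $CH^{-\alpha}$ and $Cb^{-\alpha}$. By (9), $\omega H^\alpha\asymp b^\alpha$. For small $c_4$, all functions $L_{\theta,\sigma}$ and $L_{\theta,\sigma}+\eta\epsilon/100$ therefore lie in $\mathcal L_\alpha$.

Let the $\sigma_v$ be i.i.d. with density $\cos^2(\pi s/2)$ on $[-1,1]$, independent of $(\theta,\mathcal Z)$. Let $\theta''$ be a copy of $\theta$ that is independent of everything else. We compare
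$$L=L_{\theta,\sigma}\qquad\text{and}\qquad L''=L_{\theta'',\sigma}+\eta\epsilon/100.$$

**Step 4: the use of monotonicity.** Let $V$ be the set of vertices of those cubes in $\mathcal D_b$ that contain some $R_k$ with $N_k\ge1$. Then $\sum_{v\in V}\Lambda_v=1$ on each such $R_k$. On $\mathcal G$, we have $|V|\le3\cdot2^qN$. Put $d=\epsilon K/\omega=K/(C_2\sqrt N)$. By (11), on $\mathcal G$,
$$L\le L':=L_{\theta',\,\sigma+d\mathbf 1_V}+\eta\epsilon/100.$$

The square root of the density of $\sigma_v$ has a derivative of $L^2$ norm $\pi/2$. Shifting one coordinate by $d$ thus costs at most $\pi^2d^2/4$ in squared Hellinger distance. Given $(\mathcal Z,\theta')$, on $\mathcal G$, the laws of $\sigma+d\mathbf 1_V$ and $\sigma$ are consequently within total variation distance $\frac\pi2d\sqrt{|V|}$. We choose $C_2$ to make this at most $0.1$.

The triples $(\mathcal Z,\theta',\sigma)$ and $(\mathcal Z,\theta'',\sigma)$ have the same law. Monotonicity now yields
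$$\mathbb P(\hat T(L)=1)\le\mathbb P(\hat T(L')=1)+o(1)\le\mathbb P(\hat T(L'')=1)+0.1+o(1).\tag{12}$$

**Step 5: the conditional expectations.** Let a bar denote an average over $k$. Under $f_\theta$, for any $\vartheta$,
$$\mathbb E_\gamma Z_\vartheta=\frac{\bar\vartheta\int\chi+\epsilon\,\overline{\theta\vartheta}\int\chi^2}{1+\epsilon\bar\theta\int\chi}.$$
Each average has $H^{-q}$ terms, and $H^{q/2}=o(\epsilon)$. Hence, in probability, $\mathbb E_\gamma Z_\theta/\epsilon\to\frac13\int\chi^2\ge\frac16$ and $\mathbb E_\gamma Z_{\theta''}/\epsilon\to0$.

Given $\theta$, the variable $\omega\mathbb E_\gamma Y_\sigma$ is centered. Its variance is at most
$$\omega^2\sum_v(\mathbb E_\gamma\Lambda_v)^2\le2\omega^2b^q\le2C_2^2c_3^q\epsilon^2.$$
We choose $c_3$ to make this at most $10^{-6}\epsilon^2$. Then $|\omega\mathbb E_\gamma Y_\sigma|\le\epsilon/100$ with probability at least $0.99$.

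Set $\tau=\frac12+0.09\,\eta\epsilon$. Each of the events
$$\mathbb E_\gamma L\ge\tau+0.06\,\eta\epsilon\qquad\text{and}\qquad\mathbb E_\gamma L''\le\tau-0.06\,\eta\epsilon$$
has probability at least $0.98$. By (12), one of the events $\{\hat T(L)=0\}$ and $\{\hat T(L'')=1\}$ has probability at least $0.44$. So, for one of the two random losses, with probability at least $0.41$ the process has at least $n$ points, the margin is at least $0.06\,\eta\epsilon$, and $\hat T$ errs. Conditioning on the density and the loss gives a deterministic pair as required, because $\eta\epsilon\asymp n^{-r}$. ∎

## C Proof of Proposition 2

Condition on a pilot with $|\bar f-f|\le C_0G^\beta$. On each pilot cube, $\bar f$ differs from a Taylor polynomial of $f$ by a polynomial of size $O(G^\beta)$. By (3), all derivatives of $\bar f$ are bounded there. Consequently, $u=f/\bar f$ satisfies $\|u-1\|_\infty\le CG^\beta$, and $\|u\|_\beta\le C$ on each pilot cube. Define
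$$u_h=h^{-p}\int_{Q_h}u(t,\cdot)\,dt,\qquad\kappa=u(0,\cdot)-u_h,\qquad\kappa_s=\int D_s(t)u(t,\cdot)\,dt.$$
The conditional mean of $\hat\kappa$ is $\bar\kappa=\sum_j\Delta_j\kappa_{H_j}$.

**Approximation bounds.** Linear terms average to zero over $Q_h$. By (3), it follows that $|\int D_s\pi|\le Ch^2s^{-2-p/2}\|\pi\|_2$ for polynomials on $Q_s$. Taking $\pi=D_s$ gives
$$\|D_s\|_2\le Ch^2s^{-2-p/2},\qquad\|D_s\|_\infty\le Ch^2s^{-p-2},\qquad\|D_s\|_1\le Ch^2s^{-2}.\tag{13}$$
The functionals defining $\kappa$ and $\kappa_s$ agree on the Taylor polynomial of $u(\cdot,\xi)$ at zero, and the remainder is $O(\|t\|^\beta)$. Therefore
$$\|\kappa-\kappa_s\|_\infty\le Ch^\beta+Ch^2s^{\beta-2}\le Ch^2s^{\beta-2}.\tag{14}$$
On each cube of $\mathcal D_G$, we have $\|\kappa_H\|_\beta\le Ch^2H^{-2}$. Together with (14), this gives
$$\|(I-\Pi_H)\kappa\|_\infty\le Ch^2H^{\beta-2}.\tag{15}$$
We also have the identity
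$$\kappa-\bar\kappa=(I-\Pi_H)\kappa+\sum_j\Delta_j(\kappa-\kappa_{H_j}).\tag{16}$$
The $H_j$ are geometric and $\beta>2$, so (14)–(16) imply $\|\kappa-\bar\kappa\|_\infty\le Ch^2H^{\beta-2}$. Since $\int D_G=0$, we have $\|\kappa_G\|_\infty\le\|D_G\|_1\|u-1\|_\infty$. Using (14) with $s=G$, we conclude that
$$\|\bar\kappa\|_\infty\le Ch^2G^{\beta-2}.\tag{17}$$

**Decomposition of the error.** Let $\varphi=\phi\,\bar f(0,\cdot)$, so that $\nu\phi=\int\varphi(u_h+\kappa)$. On $\mathcal A_0$, the positive part in (6) is inactive, and the mean of $\hat\nu\phi$ given Steps 1 and 2 is $\int\varphi u_h(1+\hat\kappa)$. We write
$$(\hat\nu-\nu)\phi=\Big[\hat\nu\phi-\int\varphi u_h(1+\hat\kappa)\Big]+\int\varphi u_h(\hat\kappa-\bar\kappa)+\int\varphi(u_h-1)\bar\kappa+\int\varphi(\bar\kappa-\kappa).\tag{18}$$

The first term is a centered average of the third sample. Inequality (2) applies with $M=Cb^\alpha h^{-p}$ and $v=Cb^{2\alpha}h^{-p}$. It bounds the term by $Cb^\alpha\sqrt{y/N}$, except with probability $2e^{-y}$.

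The second term is the centered average of the variables
$$\bar f(\gamma^i,\xi^i)^{-1}\sum_jD_{H_j}(\gamma^i)\,[\Delta_j(\varphi u_h)](\xi^i).$$
Summing (13) over the geometric sequence $H_j\ge h$ shows that the same $M$ and $v$ apply. We obtain the same bound.

By (17) and (5), the third term is at most $Ch^2G^{2\beta-2}\le Ch^2H^{\beta-1}\le Ch^2H^{\alpha+\beta-2}$. This is the summand $j=J$ in (7).

For the fourth term, note that $\bar f(0,\cdot)$ oscillates by at most $Cs$ on each cube of $\mathcal D_s$. For $s\le G$ this follows from its bounded derivatives, and for $s>G$ from $|\bar f-f|\le C_0G^\beta$. Hence $\|(I-\Pi_s)\varphi\|_\infty\le Cs^\alpha$ for $s\le b$, and $\|\Delta_j\varphi\|_\infty\le Cb_j^\alpha$ for all $j$. By (16) and orthogonality,
$$\int\varphi(\kappa-\bar\kappa)=\int(I-\Pi_H)\varphi\cdot(I-\Pi_H)\kappa+\sum_j\int\Delta_j\varphi\cdot(\kappa-\kappa_{H_j}).$$
By (14) and (15), this is at most $Ch^2\sum_jb_j^\alpha H_j^{\beta-2}$ in absolute value. ∎

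## D Proof of Theorem 3

If $\hat M$ is nonnegative, the number $\hat\rho=\sum_iw_iL(\xi^i)\in[0,1]$ satisfies $\hat\rho\,\hat M1=\hat ML$. Since $\nu1\ge1/B$,
$$|\hat\rho-\mathbb E_\gamma L|\le B\big(|(\hat M-\nu)L|+|(\hat M-\nu)1|\big).$$
As $1\in\mathcal L_\alpha$, it suffices to prove nonnegativity and to bound $(\hat M-\nu)L$ for $L\in\mathcal L_\alpha$. Put $U=h^2/(nH^{p+q+2})$.

**Lemma 3.** *The pilot bound in $\mathcal A_0$ holds with probability at least $1-n^{-2}$. If (5) holds and $U\le C(\log n)^{-4}$, then $\mathbb P(\mathcal A_0)\ge1-2n^{-2}$.*

*Proof.* Apply (2) to each coefficient of $\bar f$, with $v=B$, $M=CG^{-(p+q)/2}$ and $y=C\log n$. The resulting stochastic error of $\bar f$ is at most $C\sqrt{\log n/(nG^{p+q})}\asymp G^\beta$. The projection error is also $O(G^\beta)$. On this event, $\bar f$ is not replaced by $1$.

Now fix such a pilot. By (13), at a fixed $\xi$, level $j$ of $\hat\kappa$ is an average to which (2) applies with
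$$M=Ch^2H_j^{-p-2}b_j^{-q}=CnU,\qquad v=CM^2H_j^pb_j^q\le CnU.$$
The sup norm of a piecewise polynomial is controlled by its values at a bounded number of points per cube. There are polynomially many cubes and $O(\log n)$ levels. With probability at least $1-n^{-2}$, we therefore have
$$\|\hat\kappa-\bar\kappa\|_\infty\le C\log n\,\big(\sqrt{U\log n}+U\log n\big)=o(1).$$
By (17), $\|\bar\kappa\|_\infty=o(1)$ as well. ∎

In each case below, (5) follows from Lemma 2, and $N\ge n^c$. In Cases 1 and 2 we take $\mathcal A=\mathcal A_0$ and apply Proposition 2 with $\alpha=0$ and $\phi=L$.

**Case 1: $q\le2\beta$.** Take $h=H=b\asymp n^{-a_*}$ if $q<2\beta$, and $h=H=b\asymp(n^{-1}\log^4n)^{a_*}$ if $q=2\beta$. Then $U=1/(nh^{p+q})$ satisfies the condition of Lemma 3. The bound (7) becomes $C(\sqrt{y/N}+h^\beta)\le Cl_nn^{-r_*}\sqrt y$.

**Case 2: $q>2\beta$ and $\alpha=0$.** Take $h=n^{-a_0}$, and let $H=b$ be the smallest dyadic number that is at least $C_1n^{-A(a_0)}$. The probability that some box $Q_H\times R$, with $R\in\mathcal D_H$, contains $K$ or more points of the second sample is at most $H^{-q}(BnH^{p+q})^K$.

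We have $nH^{p+q}\asymp n^{-2(a_0-A(a_0))}$ and $a_0>A(a_0)$. So there is a $K$, independent of $C_1$, for which this probability is eventually below $n^{-2}$. Outside this event,
$$\|\hat\kappa\|_\infty\le CKU\le CKC_1^{-(p+q+2)},$$
with $C$ independent of $C_1$. We choose $C_1$ to make this at most $1/10$. Then $\mathbb P(\mathcal A_0)\ge1-2n^{-2}$, and (7) becomes $C(\sqrt{y/N}+h^2H^{\beta-2})\le Cn^{-r_0}\sqrt y$.

**Case 3: $q>2\beta$ and $\alpha>0$.** Take $a=\max\{a_\alpha,a_*\}$ and $h=n^{-a}\le h_*$. Choose a dyadic $H$ with $U\asymp(\log n)^{-4}$. Let $b$ be the largest dyadic number with $b^q\le1/(UN)$; this inequality is equivalent to $H_0\ge h$. Then $b\ge H$, $H_0\asymp h$ and $Nb^q\asymp\log^4n$.

We first prove nonnegativity. Let $R\in\mathcal D_b$, so that $\nu(R)\ge b^q/B$. On $\mathcal A_0$, the conditional mean of $\hat\nu(R)$ is $\int_R\bar f(0,\cdot)u_h(1+\hat\kappa)$. This differs from $\nu(R)$ by at most $(0.1+o(1))\nu(R)$. The mean of $\hat S(R)$ is $(1+o(1))\nu(R)$.

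Apply (2) to both variables, with $M=Ch^{-p}$, $v=Cb^qh^{-p}$ and $y=4\log n$. Their deviations are at most $C(\sqrt{b^q\log n/N}+\log n/N)=o(b^q)$.

Let $\mathcal A$ be the event that $\mathcal A_0$ holds for both copies and that $\hat\nu^1(R)$, $\hat\nu^2(R)$ and $\hat S(R)$ lie in $[0.8\,\nu(R),1.2\,\nu(R)]$ for every $R$. Its probability is $1-O(n^{-2})$. On $\mathcal A$, the coefficient of $\hat\nu^1(\cdot\mid R)$ in $2\hat M$ is $\hat\nu^1(R)+\hat S(R)-\hat\nu^2(R)>0$, and likewise for $\hat\nu^2(\cdot\mid R)$. Hence $\hat M\ge0$.

We next bound the error. For $k=1,2$, let $L^k$ equal $\hat\nu^k(L\mid R)$ on each $R\in\mathcal D_b$. If $\hat\nu^k(R)=0$, use the value of $L$ at the center of $R$. On $\mathcal A$, (8) gives
$$2(\hat M-\nu)L=(\hat S-\nu)(L^1+L^2)+(\hat\nu^1-\nu)(L-L^2)+(\hat\nu^2-\nu)(L-L^1).$$
In each term, the function is independent of the measure. The first term is controlled by (4). The functions $L-L^k$ satisfy the hypotheses of Proposition 2, which controls the other two.

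The summands in (7) form a geometric sequence, so the largest is the first or the last. The right-hand side of (7) is thus at most
$$Cb^\alpha\sqrt{y/N}+C\log n\,\big(h^\beta+h^2H^{\alpha+\beta-2}\big)\le(\log n)^C\big(n^{-\mathsf V(a)}\sqrt y+n^{-r_*}+n^{-\mathsf B(a)}\big).$$
Here $\mathsf B(a)\ge r_\alpha$. Also $\mathsf V(a)$ equals either $r_\alpha$ or $\mathsf V(a_*)\ge r_*$. This proves the tail bound.

In all three cases the error is at most one, so integrating the tail gives $\mathcal E_n\le Cl_nn^{-r}$.

**The variant for $q=2\beta$.** Let $h=H=b$ be the smallest dyadic number that is at least $C_1n^{-a_*}$. Condition on an accurate pilot, and write $\hat\kappa=\sum_ik_i$ as a sum over the second sample. For large $C_1$, the estimates in the proof of Lemma 3 give $|k_i|\le CU\le1$ and $n\mathbb Ek_i^2\le C$. Also $n\mathbb Ek_i=\bar\kappa$.

In (6), replace $(1+\hat\kappa)_+$ by $W=\prod_i(1+k_i)\ge0$. By (17) and $G^2\le h$, we have $\bar\kappa^2\le Ch^\beta$. Hence
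$$\mathbb EW=(1+\bar\kappa/n)^n=1+\bar\kappa+O(h^\beta).$$
With $\varphi=L\bar f(0,\cdot)$, the bounds on the last two terms of (18) show that the bias of $\hat\nu L$ is $O(h^\beta)$.

Let $W_{-1}$ be the product without its first factor. Both $\mathbb EW(\xi)^2$ and $\mathbb EW_{-1}(\xi)^2$ are at most $(1+C/n)^n\le C$. The third sample therefore contributes at most $C/N$ to the variance.

For the second sample, we use the Efron-Stein and Cauchy-Schwarz inequalities, together with $\|k_1\|_1\le CN^{-1}\mathbf 1\{\gamma^1\in Q_h\}$:
$$\operatorname{Var}\int\varphi u_hW\le n\,\mathbb E\Big(\int\varphi u_hk_1W_{-1}\Big)^2\le Cn\,\mathbb E\Big[\|k_1\|_1\int|k_1|W_{-1}^2\Big]\le Cn\,\mathbb E\|k_1\|_1^2\le\frac CN.$$
Thus $\mathcal E_n\le C(h^\beta+N^{-1/2})+n^{-2}\le Cn^{-r_*}$. ∎
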